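# Symplectic quantum circuits with an optimal number of couplings to the privileged qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard local architecture for $\mathbb{SP}(d/2)$, the group of symplectic unitaries on $n=\log_2 d$ qubits, attaches one privileged qubit to an otherwise real circuit through the single generator $Z_1Z_2$. We ask how many times this coupling must be used when there are no ancillas. The answer is a constant, and we determine it exactly for four tasks. A Haar-random symplectic unitary needs exactly seven couplings, except with probability doubly exponentially small in $n$. Six couplings approximate it to exponentially small error, while five leave a constant error. Approximate symplectic $t$-designs need exactly three couplings for every fixed $t\ge4$. Designs that also withstand queries to the inverse need exactly four for every fixed $t\ge16$. Twelve couplings suffice for every symplectic unitary. As a by-product, a Haar-random unitary requires exactly three phase gates with high probability when real gates are free.

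## I. Introduction

García-Martín, Braccia and Cerezo [1] showed that $\mathbb{SP}(d/2)$ is generated by rotations about

$$\mathcal G=\{Y_i\}_{i=1}^n\cup\{X_iY_{i+1},Y_iX_{i+1}\}_{i=2}^{n-1}\cup\{X_1,\,Z_1Z_2\}.$$

Their first qubit is privileged. Without $Z_1Z_2$, the circuit splits into an $\mathbb{SU}(2)$ gate on that qubit and a real circuit on the others. This accounts for only a quarter of the dimension of the group. The remaining three quarters depend on one bond, so it is natural to ask how often that bond must be used.

Existing constructions use it many times. The random brickwork of Ref. [1] does so in every layer. Symplectic designs in one dimension require linear depth [2, 3], which Ref. [4] attains. The templates of Ref. [5] match a parameter-counting bound on the total gate count and are numerically universal for $n\le5$. They contain about $d^2/6$ two-qubit gates, all acting on the privileged qubit. We are not aware of earlier work that minimizes the number of gates on this qubit. The closest result in spirit is that a number of non-Clifford gates independent of $n$ turns Clifford circuits into unitary designs [6], although that number grows with the order and the accuracy.

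In this work we find the optimal number of $Z_1Z_2$ rotations, for large $n$, in four settings.

| Task | Couplings necessary and sufficient |
|---|---|
| Approximate $t$-design, fixed $t\ge4$ | 3 |
| Strong approximate $t$-design, fixed $t\ge16$ | 4 |
| Approximating a Haar-random element | 6 |
| Implementing a Haar-random element exactly | 7 |

We begin with a bound of twelve for all symplectic unitaries. It combines Cartan decompositions (see Refs. [7, 8]) with the classical argument that writes a special unitary as a product of four reflections [9, 10]. We then halve the count for random targets, using the rigidity of their Cartan angles, at the price of a small error. Our main result is that one further coupling removes this error completely. The proof bounds the smallest singular value of the circuit's Jacobian by matrix concentration [11]. Lastly, we treat designs by reducing them to out-of-time-order correlators of the privileged qubit.

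## II. Preliminaries

Let $n\ge3$ and $N=d/2$. The operators $\mathbf i=iZ_1$, $\mathbf j=iY_1$ and $\mathbf k=iX_1$ multiply as the quaternion units, and $\Omega=\mathbf j$ is the symplectic form. The group $\mathbb{SP}(N)$ consists of the unitaries

$$M=M_0+\mathbf iM_1+\mathbf jM_2+\mathbf kM_3,$$

where the $M_a$ are real $N\times N$ matrices on the last $n-1$ qubits. Its Lie algebra $\mathfrak{sp}(N)$, of dimension $2N^2+N$, consists of such sums with $M_0$ antisymmetric and $M_1,M_2,M_3$ symmetric. The subgroup with $M_2=M_3=0$ is $\mathbb U(N)$.

We write $\operatorname{Re}M=M_0$ and $\|M\|^2=\sum_a\operatorname{Tr}M_a^TM_a$. This norm is unnormalized and dominates the operator norm $\|\cdot\|_\infty$. The normalized trace is $\tau$. We will use concentration of measure [12]: in $\mathbb{SP}(N)$ or $\mathbb{SO}(N)$, the $r$-neighborhood of a set of Haar measure at least $1/2$ has measure at least $1-2e^{-c_0Nr^2}$, for an absolute constant $c_0>0$.

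The generators other than $Z_1Z_2$ produce $\mathbb{SU}(2)\otimes\mathbb{SO}(N)$ [1], and we regard these gates as free. A *coupling* is a gate $e^{i\theta Z_1Z_2}$. We denote by $\kappa(S)$ the least number of couplings in a circuit equal to $S$. All our lower bounds allow arbitrary angles, while all our constructions use only $\theta=\pi/4$.

Call a unit imaginary quaternion an *axis*, and a real symmetric $R$ with $R^2=1$ and $\operatorname{Tr}R=0$ a *balanced reflection*. Moving the free gates to the two ends shows that the circuits with $k$ couplings are exactly

$$V=u\,g_k\cdots g_1\,O,\qquad g_l=e^{\theta_lq_lR_l},\tag{1}$$

with $u\in\mathbb{SU}(2)$, $O\in\mathbb{SO}(N)$, axes $q_l$ and balanced reflections $R_l$. Balanced reflections form a Grassmannian of dimension $N^2/4$, so Eq. (1) has

$$3+\tfrac12N(N-1)+k\left(\tfrac14N^2+3\right)\tag{2}$$

parameters.

Finally, we recall two Cartan decompositions [7]. Every $S\in\mathbb{SP}(N)$ and every $U\in\mathbb U(N)$ can be written as

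$$S=U_1e^{\mathbf j\Theta}U_2,\qquad U=Oe^{\mathbf i\Phi}O',\tag{3}$$

with $U_1,U_2\in\mathbb U(N)$, $O,O'\in\mathbb{SO}(N)$, and $\Theta,\Phi$ real and diagonal.

## III. A constant number of couplings is universal

We call a real symmetric matrix *paired* if its spectrum, with multiplicities, is symmetric about some point. The next two statements are proved in Appendix A.

**Lemma 1.** *If $q$ is an axis and $\Theta$ is paired, then $e^{q\Theta}$ is a circuit with two couplings.*

**Proposition 1.** *Every $S\in\mathbb{SP}(d/2)$ has $\kappa(S)\le12$. For $n\ge5$, Haar-almost every $S$ has $\kappa(S)\ge7$.*

Equation (3) expresses $S$ through three diagonal factors. Each costs four couplings in general, but only two if it is paired.

## IV. Approximating random symplectic unitaries

For a random target, all three factors are nearly paired. The *discrepancy* of a set of points on a circle is the largest difference, over arcs, between the fraction of points in the arc and its normalized length. We prove the following in Appendix B.

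**Lemma 2.** *Let $\delta=N^{-1/5}$.*

*(a) With probability $1-o(1)$, a Haar-random $U\in\mathbb U(N)$ has a decomposition (3) in which $\Phi$ is within $\delta$ of a diagonal matrix whose entries form an arithmetic progression of step $\pi/N$.*

*(b) There is a random real symmetric $\Theta$, with law invariant under $\mathbb{SO}(N)$ conjugation, such that $U_1e^{\mathbf j\Theta}U_2$ is Haar distributed on $\mathbb{SP}(N)$ for independent Haar-random $U_1,U_2\in\mathbb U(N)$. With probability $1-o(1)$, $\Theta$ is within $\delta$ of a paired matrix, and its eigenvalues modulo $2\pi$ have discrepancy at most $\delta$.*

This leads to a sharp transition between five and six couplings (see Appendix C).

**Theorem 1.** *There is a constant $c>0$ such that, for large $n$ and Haar-random $S\in\mathbb{SP}(d/2)$:*

*(a) With probability at least $1-e^{-cd^{3/5}}$, some $V$ with six couplings satisfies $\|S-V\|_\infty\in\mathcal O(d^{-1/5})$.*

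*(b) With probability at least $1-e^{-cd^2}$, every $V$ with five couplings satisfies $|\tau(V^\dagger S)|\le1-c$.*

In particular, there is an ensemble with six couplings that cannot be told apart from the Haar measure with $o(d^{1/5})$ queries, even adaptive, inverse or controlled ones.

## V. Exact synthesis of random symplectic unitaries

Six couplings thus give a set of measure zero that passes very close to most of the group. Our main result is that the counting bound of Proposition 1 is attained.

**Theorem 2.** *For large $n$, a Haar-random $S\in\mathbb{SP}(d/2)$ satisfies*

$$\Pr[\kappa(S)=7]\ge1-e^{-d/\operatorname{poly}(n)}.$$

A Jacobian of full rank would only show that seven couplings reach a set of positive measure. To reach most of the group, we need a quantitative bound. Fix a balanced reflection $R$ and, with the random matrices of Lemma 2(b), put

$$(G_1,G_2,G_3,G_4)=\big(e^{\pi\mathbf jR/4},\,U_1,\,e^{\mathbf j\Theta},\,U_2\big).\tag{4}$$

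The product $G_1G_2G_3G_4$ is Haar distributed. For $X\in\mathfrak{sp}(N)$, define $X^{(0)}=X$ and $X^{(l)}=G_l^{-1}X^{(l-1)}G_l$. The component of the direction $X$ accessible to a real layer inserted at position $l$ is $\operatorname{Re}X^{(l)}$.

**Proposition 2.** *Let $s=(\log N)^{-33}$. With probability $1-o(1)$,*

$$\max_{0\le l\le4}\|\operatorname{Re}X^{(l)}\|\ge s\|X\|\quad\text{for all }X\in\mathfrak{sp}(N).\tag{5}$$

The five real layers can therefore correct any error much smaller than $s^2$, and the error $\delta$ is exponentially smaller than that. Appendices D and E contain the proofs. We have not optimized the exponent in $s$, so the argument needs $n$ to be very large.

The same method determines how many non-real gates an ordinary unitary requires (see Appendix F).

**Corollary 1.** *Let real gates and global phases be free. With probability tending to one as $m\to\infty$, a Haar-random $m$-qubit unitary can be implemented exactly, without ancillas, with three gates $e^{i\pi Z/4}$. It cannot be implemented with two gates $e^{i\theta Z}$ of any angles.*

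## VI. Symplectic designs with few couplings

An ensemble on $\mathbb{SP}(d/2)$ is an *$\epsilon$-approximate $t$-design* if its $t$-fold twirl is $\epsilon$-close in diamond norm to the Haar twirl. It is a *strong* one if no algorithm making $t$ adaptive queries to $S$ and $S^\dagger$ distinguishes it from the Haar measure with advantage above $\epsilon$ (cf. Ref. [13]). Queries to $S^*=\Omega S\Omega^{-1}$ and $S^T$ add nothing.

Consider Eq. (1) with $u=1$, all $\theta_l=\pi/4$, and $O,R_1,\dots,R_k$ independent and uniformly random. We define two ensembles by their axes:

$$\mathcal E_3:\ (q_1,q_2,q_3)=\Big(\mathbf i,\mathbf j,\tfrac{\mathbf i+\mathbf k}{\sqrt2}\Big),\qquad \mathcal E_4:\ (q_1,\dots,q_4)=(\mathbf i,\mathbf j,\mathbf i,\mathbf j).$$

**Theorem 3.** *For every fixed $t$, the ensemble $\mathcal E_3$ is an $\mathcal O(1/d)$-approximate $t$-design, and $\mathcal E_4$ is a strong $\mathcal O(1/d)$-approximate $t$-design.*

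*Conversely, there is $c>0$ such that, for large $n$, no ensemble of circuits with two couplings is a $c$-approximate $4$-design, and no ensemble with three couplings is a strong $c$-approximate $16$-design.*

The proof is in Appendix G. The two thresholds differ because parallel queries detect only the two- and four-point correlators of the privileged qubit, whereas inverse queries detect all orders. The relation between designs and such correlators is studied in Ref. [14], and their decay for a small system coupled to a random bath in Ref. [15]. Here they vanish, up to $\mathcal O(1/d)$, after finitely many couplings.

## VII. Conclusions

The privileged qubit needs to interact with the rest of a symplectic circuit only a bounded number of times. The optimal numbers are three, four, six and seven for increasingly demanding notions of randomness. Thus the linear depth that symplectic designs require [2, 3] can be spent almost entirely on real gates.

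We have not determined the worst-case value of $\kappa$, which lies between seven and twelve for $n\ge5$. The thresholds for designs in relative error, and the count when a general $\mathbb{SP}(2)$ gate is charged as a single coupling, also remain open.

## Appendix A: Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* The gates $e^{qc}$ with $c\in\mathbb R$ and real changes of basis are free. We may therefore take $\Theta$ diagonal, with entries in pairs $(\theta,-\theta)$. Let $R$ exchange the two basis vectors of each pair. It is a balanced reflection that anticommutes with $\Theta$. For $g=e^{\pi qR/4}$,

$$g^{-1}(q\Theta)g=g^{-2}q\Theta=R\Theta,$$

which is real and antisymmetric. Hence $e^{q\Theta}=g\,e^{R\Theta}g^{-1}$ with $e^{R\Theta}\in\mathbb{SO}(N)$ and $g^{-1}=e^{\pi q(-R)/4}$. ∎

*Proof of Proposition 1.* We use the telescoping argument behind the four-reflection theorem [9, 10]. Given $\theta_1,\dots,\theta_N$ with mean $c$, let $h_x=\sum_{y\le x}(\theta_y-c)$. Then

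$$(\theta_x-c)_x=(h_1,-h_1,h_3,-h_3,\dots)+(0,h_2,-h_2,\dots,h_{N-2},-h_{N-2},0).$$

So every real diagonal matrix is a sum of two paired diagonal matrices. Equation (3) and Lemma 1 give $\kappa(S)\le3\cdot4$.

For $k=6$, the count (2) equals $2N^2-N/2+21$, which is less than $2N^2+N$ when $N\ge16$. A smooth image of a manifold of smaller dimension has measure zero. ∎

## Appendix B: Proof of Lemma 2

**(a)** Allow $O,O'\in\mathbb O(N)$ for the moment, so that the entries of $\Phi$ can be written $\pi v_x$ with $0\le v_1\le\dots\le v_N<1$. The points $e^{2\pi iv_x}$ are the eigenvalues of $U^TU$, which follows the circular orthogonal ensemble. The exact form factor of that ensemble [16] implies that their power sums satisfy $\mathbb E|p_k|^2\le2\min(|k|,N)$ for $k\ne0$.

Let $F$ be the empirical distribution function of the $v_x$, let $F^{-1}$ be its quantile function, and let $c=\int_0^1(F(v)-v)\,dv$. Then

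$$\frac1N\sum_x\Big(\frac{x-\frac12}N-v_x-c\Big)^2\le\int_0^1(y-F^{-1}(y)-c)^2dy=\int_0^1(F(v)-v-c)^2dv=\sum_{k\ne0}\frac{|p_k|^2}{(2\pi kN)^2}.$$

The first step is Jensen's inequality and the last is Parseval's identity. The middle step holds because $(y-v-c)^2\,d(y-v)$ integrates to zero along the completed graph of $F$.

The expected squared distance from $\Phi$ to a progression is therefore $\mathcal O(\log N/N)=o(\delta^2)$, and Markov's inequality applies.

It remains to fix the determinants. If $\det O\ne\det O'$, add $\pi$ to the smallest angle and negate the first column of $O$. This moves the first term of the progression to its end. If both determinants are then $-1$, negate the first column of $O$ and the first row of $O'$.

**(b)** By the integration formula for $\mathbb{SP}(N)/\mathbb U(N)$ [7], the product $U_1e^{\mathbf j\Theta}U_2$ is Haar distributed when the entries of the diagonal matrix $\Theta$ have density on $[0,\pi/2]^N$ proportional to

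$$J=\prod_{x<y}|2\cos2\theta_x-2\cos2\theta_y|\prod_x2\sin2\theta_x.$$

For independent uniform angles, $\log J$ has mean zero, so $J$ has mean at least one. The density with respect to the uniform probability measure is thus at most $J$.

Let $z_1,\dots,z_{2N}$ be the points $e^{\pm2i\theta_x}$, and now let $p_k=\sum_az_a^k$. We have $J^4\le4^N\prod_{a\ne b}|z_a-z_b|$. Put $r=1-1/N$. Since $r|1-z|^2\le|1-rz|^2$ for $|z|=1$,

$$4\log J\le\sum_{a,b}\log|1-rz_a\bar z_b|+\mathcal O(N\log N)=-\sum_{k\ge1}\frac{r^k|p_k|^2}k+\mathcal O(N\log N).$$

Hence $\sum_{k\le N}|p_k|^2/k\in\mathcal O(N\log N)$ with probability at least $1-e^{-N}$. By the Erdős–Turán and Cauchy–Schwarz inequalities, the discrepancy of the $z_a$ is then

$$\mathcal O\Big(\frac1N+\sum_{k\le N}\frac{|p_k|}{kN}\Big)=\mathcal O(\gamma),\qquad\gamma=\frac{\log N}{\sqrt N}.$$

After sorting, $\theta_x=\pi x/(2N)+\mathcal O(\gamma)$. The gaps between consecutive angles are $\mathcal O(\gamma)$ and sum to at most $\pi/2$, so their squares sum to $\mathcal O(\gamma)=o(\delta^2)$.

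Now replace $\theta_x$ by $\theta_x$, $-\theta_x$, $\pi+\theta_x$ or $-\pi-\theta_x$ according as $x\equiv1,2,3$ or $0\pmod4$. The new matrix is within $\delta$ of a paired one, and its entries have discrepancy $\mathcal O(\gamma)$ modulo $2\pi$. Finally, conjugate it by an independent Haar-random element of $\mathbb{SO}(N)$.

Since $\mathbf ie^{\mathbf j\theta}\mathbf i^{-1}=e^{-\mathbf j\theta}$ and $e^{\mathbf j\pi}=-1$, all these changes multiply $e^{\mathbf j\Theta}$ on the left and right by elements of $\mathbb U(N)$. They leave the law of $U_1e^{\mathbf j\Theta}U_2$ unchanged. ∎

## Appendix C: Proof of Theorem 1

**(a)** Arithmetic progressions are paired. By Lemmas 1 and 2, the elements within $3\delta$ of a circuit with six couplings have measure $1-o(1)$. By concentration, those within $4\delta$ have measure at least $1-2e^{-c_0N\delta^2}$.

**(b)** Every $O\in\mathbb{SO}(N)$ is $e^Y$ with $Y\in\mathfrak{so}(N)$ and $\|Y\|_\infty\le\pi$. Every balanced reflection is $e^YZ_2e^{-Y}$ for such a $Y$ in the $N^2/4$-dimensional subspace anticommuting with $Z_2$. The exponential is 1-Lipschitz on $\mathfrak{so}(N)$. Covering these balls, we obtain an $\epsilon$-net in operator norm for the circuits with five couplings, of size at most $(c_1/\epsilon)^{7N^2/4+18}$ with $c_1$ absolute.

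Suppose that $\tau(V^\dagger S)\ge1-\epsilon^2/2$, that is, $\|S-V\|\le\epsilon\sqrt N$. Then $\|S-V_0\|\le2\epsilon\sqrt N$ for some net point $V_0$. So all but $N/100$ of the quaternionic columns of $S$ lie within $20\epsilon$ of those of $V_0$.

Given the earlier columns, column $x$ is uniform on a sphere of dimension $m_x=4(N-x)+3$. It lies within $r<1$ of a prescribed unit vector with probability at most $r^{m_x}$. Since $\sum_xm_x\ge2N^2$ and $m_x<4N$, the total probability is at most

$$(c_1/\epsilon)^{7N^2/4+18}\;2^N\,(20\epsilon)^{1.96N^2}.$$

This is below $e^{-N^2}$ for a small constant $\epsilon$ and large $N$. Replacing $V$ by $-V$ handles negative traces. ∎

## Appendix D: Proof of Proposition 2

Identify complex $N\times N$ matrices with $\mathbb C^N\otimes\mathbb C^N$, so that $w\otimes w$ acts as $M\mapsto wMw^T$. Call an orthogonal projector *$\eta$-thin* if both of its partial traces have operator norm at most $\eta N$. An example is the projector onto matrices supported, in some real orthonormal basis, on a pattern with at most $\eta N$ entries in each row and column.

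**Lemma 3.** *Let $P,P'$ be $\eta$-thin and let $b$ be a fixed unitary. Let $U$ be Haar distributed on $\mathbb{SO}(N)$ or $\mathbb{SU}(N)$, and let $W=w\otimes w$ with $w=U^\dagger bU$ or $w=U^TbU$. With probability at least $1-N^{-2}$,*

$$\|P(W-\mathbb EW)P'\|_\infty\in\mathcal O\big(\sqrt{\eta\log N}\big).$$

*Proof.* We use Theorem 1.1 of Ref. [11]. It concerns a compact Euclidean submanifold with uniform measure and Ricci curvature at least $\rho>0$, and a differentiable function $f$ on it with values in the Hermitian $m\times m$ matrices. It states that

$$\Pr[\|f-\mathbb Ef\|_\infty\ge h]\le2m\,e^{-\rho h^2/(2v)},\qquad v=\sup\Big\|\sum_\alpha(\partial_\alpha f)^2\Big\|_\infty.$$

Both of our groups have $\rho\ge(N-2)/4$. We take $f$ to be the Hermitian dilation of $PWP'$, so $m=2N^2$.

Along an orthonormal basis of the Lie algebra, $\partial_\alpha(PWP')$ is a sum of four terms. Each has the form $T_\alpha=P(Y_\alpha\otimes1)WP'$ or $T_\alpha=PW(Y_\alpha\otimes1)P'$, possibly with the tensor factors exchanged, where the $Y_\alpha$ are orthonormal matrices. Completing them to a basis shows that

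$$\sum_\alpha(Y_\alpha\otimes1)Q(Y_\alpha\otimes1)^\dagger\le1\otimes\operatorname{Tr}_1Q\qquad\text{for all }Q\ge0.$$

Conjugation by $W$ or $W^\dagger$ preserves thinness. Therefore $\sum_\alpha T_\alpha T_\alpha^\dagger$ and $\sum_\alpha T_\alpha^\dagger T_\alpha$ both have norm at most $\eta N$. This gives $v\le16\eta N$, and the claim follows. ∎

We also need the means, for $N\ge8$.

- On $\mathbb{SO}(N)$, with $b$ symmetric, Schur's lemma makes $\mathbb EW$ scalar on three subspaces. Taking traces gives $\tau(b^2)$ on the identity matrix, and $\tau(b)^2+\mathcal O(1/N)$ on the traceless symmetric and on the antisymmetric matrices.
- On $\mathbb{SU}(N)$ with $w=U^TbU$, the mean vanishes, by invariance under $U\mapsto e^{2\pi i/N}U$.
- On $\mathbb{SU}(N)$ with $w=U^\dagger RU$, the mean is $(N\,\mathrm{SWAP}-1)/(N^2-1)$.

*Proof of Proposition 2.* Set $L=\lceil\log^5N\rceil$ and $\eta=(\log N)^{-22}$. We assume the conclusions of Lemma 2 for $U_1,U_2,\Theta$, and we invoke Lemma 3 $\mathcal O(L)$ times. None of these events depends on $X$, and together they have probability $1-o(1)$.

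Suppose that $\|X\|=1$ and $\|\operatorname{Re}X^{(l)}\|<s$ for all $l$. Write

$$X^{(2)}=X_0+\mathbf iA+\mathbf jB+\mathbf kC,$$

and let $A'$ be the $\mathbf i$-component of $X^{(3)}$.

*Step 1: $A$ and $A'$ lie near thin subspaces.* We have $\operatorname{Re}X^{(1)}=\operatorname{Re}[U_1(X_0+\mathbf iA)U_1^\dagger]$, so $\|\operatorname{Re}(U_1\mathbf iAU_1^\dagger)\|\le2s$. With $U_1=Oe^{\mathbf i\Phi}O'$ and $\hat A=O'AO'^T$, this reads

$$\sum_{x,y}\sin^2(\phi_x-\phi_y)\,\hat A_{xy}^2\le4s^2.$$

Let $P_1$ project onto the pattern $|\sin(\phi_x-\phi_y)|\le\eta$ in this basis. It depends only on $U_1$, it is $\mathcal O(\eta)$-thin by Lemma 2(a), and $\|A-P_1A\|\le2s/\eta$. In the same way, $X^{(3)}$ and $X^{(4)}$ give an $\mathcal O(\eta)$-thin $P_2$, depending only on $U_2$, with $\|A'-P_2A'\|\le2s/\eta$.

*Step 2: $A$ and $A'$ are small.* Work in an eigenbasis of $\Theta$ and put $\sigma_{xy}=\theta_x+\theta_y$. Since $\mathbf iA+\mathbf kC=\mathbf i(A+\mathbf jC)$, conjugation by $e^{\mathbf j\Theta}$ gives

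$$A'_{xy}=\cos\sigma_{xy}\,A_{xy}-\sin\sigma_{xy}\,C_{xy},\qquad\sum_{x,y}\sin^2(\theta_x-\theta_y)B_{xy}^2\le4s^2.\tag{D1}$$

The inequality follows from $\|X_0\|<s$ and $\|\operatorname{Re}X^{(3)}\|<s$.

Let $T=e^{i\Theta}\otimes e^{i\Theta}$, which multiplies the entry $(x,y)$ by $e^{i\sigma_{xy}}$. Condition on $U_1$, $U_2$ and the spectrum of $\Theta$, and apply Lemma 3 to the eigenbasis of $\Theta$. The discrepancy bound gives $\tau(e^{ik\Theta})\in\mathcal O(|k|\delta)$ for $k\ne0$. Hence, for $0<|k|\le2L$ and $M,M'\in\{A,A'\}$,

$$|\langle M,T^kM'\rangle|\in\mathcal O\big(\sqrt{\eta\log N}+L\delta+s/\eta\big)=o(L^{-2}).\tag{D2}$$

Let $D=\sum_{l=1}^LT^{2l}$. Because $|\sin\sigma\sum_{l=1}^Le^{2il\sigma}|=|\sin L\sigma|\le1$, Eq. (D1) yields

$$1\ge\|C\|^2\ge\big\|DA'-\tfrac12D(T+T^{-1})A\big\|^2=L\|A'\|^2+\big(L-\tfrac12\big)\|A\|^2+o(1).$$

The last equality follows by expanding the square and using Eq. (D2), since only even powers of $T$ act on $A'$ and only odd powers act on $A$. Thus $\|A\|,\|A'\|\in\mathcal O(L^{-1/2})$.

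*Step 3: $B$ and $C$ lie near a thin subspace.* Let $P_3$ project onto the entries where $|\sin(\theta_x+\theta_y)|$ or $|\sin(\theta_x-\theta_y)|$ is at most $L^{-1/4}$. It depends only on $\Theta$ and is $\mathcal O(L^{-1/4})$-thin. By Eq. (D1) and Step 2,

$$\|B-P_3B\|\le2sL^{1/4},\qquad\|C-P_3C\|\in\mathcal O(L^{-1/4}).$$

So the complex matrix $E=B+iC$ has norm $1-o(1)$, and both $E$ and $\bar E$ lie within $o(1)$ of the range of $P_3$.

*Step 4: the seventh coupling.* The $\mathbf j$-component of $X^{(1)}$ is $B'=(M+\bar M)/2$, where $M=U_1EU_1^T$. Expanding $G_1=(1+\mathbf jR)/\sqrt2$ gives

$$\operatorname{Re}X^{(0)}=\operatorname{Re}\big[G_1(\operatorname{Re}X^{(1)})G_1^{-1}\big]+\tfrac12[B',R].$$

Hence $\|[R,B']\|\le4s$. On the other hand,

$$\|[R,B']\|^2=\|E\|^2+\operatorname{Re}\operatorname{Tr}\big[M^TM-M^TRMR-M^\dagger RMR\big].$$

The first two traces equal $\langle\bar E,(w\otimes w)E\rangle$, with $w=U_1^TU_1$ and $w=U_1^TRU_1$ respectively. The third equals $\langle E,(w\otimes w)E\rangle$ with $w=U_1^\dagger RU_1$.

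Up to a phase, which does not affect the moduli of these traces, $U_1$ is Haar distributed on $\mathbb{SU}(N)$. It is independent of $P_3$. By Lemma 3 and Step 3, each trace is $\mathcal O\big(\sqrt{L^{-1/4}\log N}\big)+o(1)=o(1)$. Therefore $\|[R,B']\|=1-o(1)$, a contradiction. ∎

## Appendix E: Proof of Theorem 2

Let $\mathcal A$ be the set of products $G_1G_2G_3G_4$ that satisfy Eq. (5) and whose factors lie within $\delta$ of circuits $\tilde G_l$ with seven couplings in total. Equation (4), Lemmas 1 and 2, and Proposition 2 show that $\mathcal A$ has measure $1-o(1)$.

We claim that every $S$ within $s^3$ of $\mathcal A$ has $\kappa(S)\le7$. By concentration, such $S$ have measure at least $1-2e^{-c_0Ns^6}$. Together with Proposition 1, this proves the theorem.

To prove the claim we use a penalized minimization, as in Ekeland's variational principle. For $O_0,\dots,O_4\in\mathbb{SO}(N)$, let $F_l=O_0\tilde G_1O_1\cdots\tilde G_lO_l$. Choose the $O_l$ to minimize

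$$\Psi=\|F_4-S\|+\frac s4\sum_{l=0}^4\|O_l-1\|.$$

When all $O_l=1$, we have $\Psi\le s^3+4\delta\le2s^3$ for large $N$. At the minimum, therefore, $\|F_4-S\|\le2s^3$ and $\sum_l\|O_l-1\|\le8s^2$. It follows that $\|F_l-G_1\cdots G_l\|_\infty\le s/4$, and Eq. (5) gives

$$\max_l\|\operatorname{Re}(F_l^{-1}XF_l)\|\ge\tfrac s2\|X\|\quad\text{for all }X\in\mathfrak{sp}(N).\tag{E1}$$

Suppose that $W=SF_4^{-1}\ne1$, and let $X=(W-W^\dagger)/2\in\mathfrak{sp}(N)$. Since $W$ is close to the identity, $\|X\|\ge\frac34\|W-1\|$. Choose $l$ attaining the maximum in Eq. (E1), and let $Y\in\mathfrak{so}(N)$ be the unit vector along $\operatorname{Re}(F_l^{-1}XF_l)$.

Replace $O_l$ by $O_le^{hY}$ with $h>0$ small. The first term of $\Psi$ becomes $\|e^{hF_lYF_l^{-1}}-W\|$, whose derivative at $h=0$ is

$$-\frac{\langle F_lYF_l^{-1},X\rangle}{\|W-1\|}\le-\frac{3s}8.$$

The second term increases by at most $hs/4$. So $\Psi$ decreases, contradicting minimality. Hence $S=F_4$, which has seven couplings. ∎

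## Appendix F: Proof of Corollary 1

Let $N=2^m$. Circuits with two phase gates have $1+N(N-1)/2+2(N^2/4+1)$ parameters, which is less than $N^2$ for $N\ge8$.

For the upper bound, replace Eq. (4) by $(G_1,G_2)=(e^{i\pi R/4},U_1)$, with $R$ uniformly random and independent of $U_1$. Suppose that $X\in\mathfrak{su}(N)$ has norm one and $\|\operatorname{Re}X^{(l)}\|<s$ for $l=0,1,2$. Write $X^{(1)}=X_0+iA$, so that $A$ is traceless and $\|A\|=1-o(1)$.

As in Step 1 of Appendix D, $A$ is within $o(1)$ of the range of an $\mathcal O(\eta)$-thin projector that depends only on $U_1$. As in Step 4, $\|[R,A]\|\le4s$. But Lemma 3 with $w=R$ gives $\langle A,RAR\rangle=o(1)$, so $\|[R,A]\|^2=2-o(1)$. This contradiction proves the analogue of Eq. (5) on $\mathfrak{su}(N)$.

Now repeat the minimization of Appendix E for $S=G_1G_2$, with an additional unpenalized global phase. Stationarity in this phase makes the matrix $X$ defined there traceless, and the rest is unchanged. The resulting circuit has $1+2$ phase gates. ∎

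## Appendix G: Proof of Theorem 3

A *correlator of order $r$* is a function

$$f(S)=\tau\big(p_1\,Sp_1'S^\dagger\cdots p_r\,Sp_r'S^\dagger\big),\qquad p_l,p_l'\in\{\mathbf i,\mathbf j,\mathbf k\}.$$

Let $\Delta_r(S,S')$ be the largest value of $|f(S)-f(S')|$ over correlators of order at most $r$. In this appendix, implied constants may depend on $t$.

**Lemma 4.** *Let $S,S'\in\mathbb{SP}(N)$ with $N$ large, and let $O,O'\in\mathbb{SO}(N)$ be independent and Haar random.*

*(a) An algorithm with $t$ queries to the unitary and its inverse distinguishes $OSO'$ from $OS'O'$ with advantage $\mathcal O(\Delta_t(S,S'))$.*

*(b) The $t$-fold twirls of $OSO'$ and $OS'O'$ are at diamond distance $\mathcal O(\Delta_2(S,S')+1/N)$.*

*Proof.* We have $\operatorname{Re}M=\frac14\sum_hhMh^{-1}$, with $h$ ranging over $\{1,\mathbf i,\mathbf j,\mathbf k\}$. Hence each trace $\tau(S_{a_1}S_{a_2}^T\cdots S_{a_{2r-1}}S_{a_{2r}}^T)$ of real components of $S$ is an affine function of the correlators of order at most $r$, with coefficients independent of $N$.

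(a) The averaged acceptance probability is a polynomial of degree at most $2t$ in the entries of the $S_a$. It is invariant under left and right multiplication by $\mathbb{SO}(N)$. For $N>2t$, the first fundamental theorem of invariant theory expresses it as $Q(\vec f(S))$, where $\vec f$ lists the correlators of order at most $t$ and $\deg Q\le t$.

The sets $K_n=\vec f(\mathbb{SP}(2^{n-1}))$ lie in a fixed cube. They increase with $n$, because adding an idle qubit preserves correlators. So the spaces of polynomials of degree at most $t$ vanishing on $K_n$ decrease, and they stabilize at some $n_0=n_0(t)$.

For $n\ge n_0$, we can take $Q$ in a fixed complement of the stable space. On that complement, the supremum over $K_{n_0}$ is a norm. Since $0\le Q\le1$ on $K_n\supseteq K_{n_0}$, the coefficients of $Q$ are bounded in terms of $t$ alone. So is its Lipschitz constant on the cube.

(b) For a pairing $\sigma$ of $t$ ket and $t$ bra indices, let $F_\sigma$ be the associated orthogonal Brauer operator. Let $2c(\sigma)$ be the number of pairs joining two kets or two bras. Then $\|F_\sigma\|_\infty=N^{c(\sigma)}$, and the trace norm of $F_\sigma$ is $N^{t-c(\sigma)}$. Let $D(\sigma,\pi)$ be $t$ minus the number of loops in $\sigma\cup\pi$. The Weingarten coefficients are $\mathcal O(N^{-t-D(\sigma,\pi)})$ [17].

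Expand the twirl over $O'$ with pairings $(\sigma',\sigma)$, and the twirl over $O$ with pairings $(\pi,\pi')$. In each term, the input is contracted with $F_{\sigma'}$ and the output contains $F_{\pi'}$. The copies of $S$ are contracted along the loops of $\sigma\cup\pi$. A loop containing $r$ pairs of $\sigma$ contributes $N$ times a normalized trace of $2r$ real components. The term therefore has diamond norm $\mathcal O(N^e)$, where

$$e=c(\sigma')-c(\pi')-D(\sigma',\sigma)-D(\sigma,\pi)-D(\pi,\pi').$$

For any two pairings $\sigma,\pi$, a loop with $r$ pairs of each contributes $r-1$ to $D(\sigma,\pi)$. It contains an even number of ket–bra pairs, so its contribution to $c(\sigma)-c(\pi)$ is an integer, and is at most $\lfloor r/2\rfloor$. Applying this to the three consecutive pairs of pairings gives $e\le0$. Moreover, $e\le-1$ if $\sigma\cup\pi$ has a loop with $r\ge3$. All remaining terms depend on $S$ only through correlators of order at most two. ∎

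**Upper bounds.** The Haar measure, $\mathcal E_3$ and $\mathcal E_4$ are invariant under left and right multiplication by $\mathbb{SO}(N)$. By Lemma 4, it suffices to show $\mathbb E|f|\in\mathcal O(1/N)$ for the relevant correlators in each ensemble.

By asymptotic freeness [17], Haar correlators have means tending to zero. So do the normalized traces of words in the $R_l$ that are nontrivial in the free product $\mathbb Z_2*\dots*\mathbb Z_2$. These means are rational functions of $N$, hence $\mathcal O(1/N)$. The functions are $\mathcal O(N^{-1/2})$-Lipschitz, so their fluctuations are also $\mathcal O(1/N)$. It remains to expand $g_l=(1+q_lR_l)/\sqrt2$ and check that the trivial word contributes nothing.

The gate $g_l$ commutes with $q_l$, and $g_l\,p\,g_l^{-1}=q_lp\,R_l$ for $p\perp q_l$. By multilinearity, we may take each $p'$ parallel or orthogonal to $\mathbf i$. In both ensembles, $b=g_2g_1\,p'\,(g_2g_1)^{-1}$ then has one of the forms

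$$\pm\mathbf kR_2\qquad\text{or}\qquad g_2\,hR_1\,g_2^{-1},$$

where $h$ denotes some axis. In either case, $b$ is a combination of nontrivial words in $R_1,R_2$.

For $\mathcal E_4$, the operator $a=(g_4g_3)^{-1}p\,g_4g_3$ is likewise a combination of nontrivial words in $R_3,R_4$. Each correlator equals $\tau(a_1b_1\cdots a_rb_r)$, which contains no trivial word.

For $\mathcal E_3$, we may take $a=g_3^{-1}pg_3$ to be $q_3$ or $hR_3$. A trivial word contains each of $R_1$ and $R_3$ an even number of times. At order one, this leaves only $\tau(q_3\mathbf kR_2)=0$. At order two there are four cases.

1. Both $R_1$ and $R_3$ occur twice. Every word maps to $(R_3R_1)^2\ne1$ under $R_2\mapsto1$.
2. Only $R_3$ occurs. The word is $(R_3R_2)^2\ne1$.
3. Only $R_1$ occurs. Since $q_3\perp\mathbf j$, we have $g_2^{-1}q_3g_2=hR_2$. After conjugating by $g_2^{-1}$, the word is $(R_2R_1)^2\ne1$.
4. Neither occurs. Up to sign, the correlator is $\operatorname{Re}\big[(q_3\mathbf k)^2\big]=2\langle q_3,\mathbf k\rangle^2-1=0$.

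**Lower bounds.** For axes $p,p'$, let $W=p\,Sp'S^\dagger$ and $m_l=\tau(W^l)\in\mathbb R$. Suppose that $S$ has the form (1), and choose $p=uq_ku^{-1}$ and $p'=q_1$.

For $k=2$, the unitary $W$ is conjugate to $q_2q_1$, so it has at most $r=2$ distinct eigenvalues. For $k=3$, it is conjugate to $q_3g_2q_1g_2^{-1}$. This acts as a unit quaternion on each eigenspace of $R_2$, so it has at most $r=4$ distinct eigenvalues.

Let $\mu_a$ be the spectral weights of $W$. Positivity of the Fejér kernel gives

$$1+2\sum_{l=1}^r\Big(1-\frac l{r+1}\Big)m_l^2\ge(r+1)\sum_a\mu_a^2\ge1+\frac1r.$$

Each $m_l$ is $l$-Lipschitz in $p$ and in $p'$. So the average of $\sum_{l\le r}m_l^2$ over independent uniform axes is at least an absolute positive constant, for every such $S$. Under the Haar measure, the same average tends to zero.

Each $m_l$ is the mean of a $\pm1$-valued experiment. We distinguish the ensembles by choosing $p$, $p'$ and $l\le r$ at random, running this experiment twice, and multiplying the outcomes.

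For $r=2$, parallel queries suffice. To obtain $m_1$, prepare $(1-ip')/d$, apply $S$ and measure $ip$. To obtain $m_2$, we use the maximally entangled state $|\Omega\rangle$ invariant under $S\otimes S$, as in Refs. [2, 3]. Applying $S\otimes S$ to $(p'\otimes1)|\Omega\rangle$ gives $(Sp'S^\dagger\otimes1)|\Omega\rangle$, in which $p\otimes p$ has mean $m_2$. The test uses at most four parallel queries.

For $r=4$, we apply the Hadamard test to $W^l$ on the maximally mixed state. Only $p$ and $p'$ need to be controlled, so each run uses $2l\le8$ queries. The test uses at most sixteen in total. ∎
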